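# Regularization by Noise in the Intervention Costs of Zero-sum Impulse Control Games

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study a finite-horizon, zero-sum game of impulse control in which the intervention costs of one player are multiplied by $e^{y+\varepsilon L}$. Here $L$ is an independent Brownian motion ($\nu=2$) or a symmetric $\nu$-stable process with its large jumps removed. The data are bounded and Lipschitz. The impulses are non-expansive, commute between the players, and can be postponed at a first-order loss. Nothing is assumed about free loops.

For $\nu>1$ and every $\varepsilon\in(0,1]$, we prove that the game has a value and, from every initial state, a Markov saddle point with finitely many interventions. The expected total payments in this saddle point are $O(\varepsilon^{-\nu/(\nu-1)})$, and this order is attained. For $\nu<1$ the value can fail to exist. The case $\nu=1$ is left open.

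## 1 Introduction

Let $E\subset\mathbb R^d$ be closed. Let $Z=(X,Y)$ start from $z=(x,y)\in E\times\mathbb R$ at time $t\in[0,T]$ and evolve between interventions as
$$dX_s=a(X_s)\,ds+\sigma(X_s)\,dW_s,\qquad dY_s=\varepsilon\,dL_s. \tag{1.1}$$
Here $W$ is a $d$-dimensional Brownian motion and $L$ is an independent real Lévy process of index $\nu\in(0,2]$. For $\nu=2$, $L$ is a standard Brownian motion. For $\nu<2$, it is the symmetric pure jump process with Lévy measure $\mathbf 1_{[|r|\le1]}|r|^{-1-\nu}dr$.

Player 1 uses an impulse control $u=(\tau_j,\beta_j)_{j=1}^N$. At time $\tau_j$ he moves $X$ from its current position $x'$ to $\Xi_{\beta_j}x'$ and pays $\ell(x',\beta_j)$ to his opponent. Player 2 uses $\alpha=(\eta_j,\theta_j)_{j=1}^M$. At time $\eta_j$ she moves $X$ from $x'$ to $\Gamma_{\theta_j}x'$ and pays $e^{Y_{\eta_j}}\chi(x',\theta_j)$. One may think of $e^Y$ as an exchange rate. If $\Lambda$ and $\Theta$ are the total payments of the two players, Player 1 receives
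$$J(t,z;u,\alpha):=\mathbb E\Big[\psi(Z_T)+\int_t^Tf(X_s)\,ds-\Lambda+\Theta\Big].$$
The upper and lower values are
$$\bar v(t,z):=\sup_{u^S\in\mathcal U^S_t}\inf_{\alpha\in\mathcal A_t}J(t,z;u^S(\alpha),\alpha),\qquad \underline v(t,z):=\inf_{\alpha^S\in\mathcal A^S_t}\sup_{u\in\mathcal U_t}J(t,z;u,\alpha^S(u)),$$
where $u^S$ and $\alpha^S$ are non-anticipative strategies. Following Perninge [13], we make the order of simultaneous interventions irrelevant by assuming
$$\Xi_b\Gamma_\theta x=\Gamma_\theta\Xi_bx,\qquad \ell(\Gamma_\theta x,b)=\ell(x,b),\qquad\chi(\Xi_bx,\theta)=\chi(x,\theta) \tag{1.2}$$
for all $x\in E$ and all $b$ and $\theta$ in the compact action sets $U$ and $A$. The intervention operators are
$$\mathcal W\varphi(x,y):=\max_{b\in U}\{\varphi(\Xi_bx,y)-\ell(x,b)\},\qquad \mathcal M\varphi(x,y):=\min_{\theta\in A}\{\varphi(\Gamma_\theta x,y)+e^y\chi(x,\theta)\}.$$

The payoff controls $\Lambda-\Theta$ but not $\Lambda+\Theta$, so positive costs do not prevent an endless exchange of impulses. The usual remedy is to assume that no loop of impulses has zero net cost. In [13], randomness of the costs is a generality that has to be accommodated under such an assumption. We ask whether the randomness can *replace* the assumption, and how rough it must be to do so.

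We work with bounded Lipschitz data and non-expansive impulses that can be postponed by a time $h$ at a loss of order $h$. This class contains every deterministic game with such data and non-expansive commuting impulses. It also contains switching games with smooth costs and mode-independent volatility. Within this class we obtain the following answer.

- If $\nu>1$, then for every $\varepsilon\in(0,1]$ the game has a value $v$. The rules "intervene when $v=\mathcal Wv$" and "intervene when $v=\mathcal Mv$" form a saddle point with finitely many interventions from every initial state.
- In this saddle point $\mathbb E[\Lambda+\Theta]\le C\varepsilon^{-\nu/(\nu-1)}$, and the exponent cannot be improved.
- If $\nu<1$, there is a game that has no value for all small $\varepsilon$.

The proof rests on a conserved quantity. In the saddle point, $\partial_yv$ is a martingale between interventions. It is unchanged when Player 1 intervenes, and it drops by exactly the amount paid when Player 2 intervenes. A bound on $\partial_yv$ therefore bounds her total payments. The main work is to obtain this bound without knowing anything about the number of interventions.

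The threshold reflects a competition between two scales. In time $s$ the players can shift the logarithm of the ratio of their costs by order $s$, while the noise shifts it by order $\varepsilon s^{1/\nu}$.

**Related literature.** The closest work is [13], which builds on [12]. It states that the game has a value under a no-free-loop condition, and it does not construct a saddle point. As printed, that condition is incompatible with the other assumptions of [13] (see Remark 2.5), and we use no theorem from [12, 13]. Cosso [3] treats costs that do not depend on the state, under an inequality linking the costs of the two players. Basu and Stettner [2] obtain saddle points for discounted games within a class of shifted strategies.

For switching games, see [15, 7]. Hamadène, Martyr and Moriarty [8] and Hamadène and Mu [9] prove that the candidate optimal controls switch finitely often, and both do so through a no-free-loop condition. As [9] points out, this admissibility question was left unaddressed in Yamada's early work [16]. Our result needs no loop condition and allows infinite action sets, at the price of the noise and regularity assumptions above.

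Several ingredients come from elsewhere. Our time discretization is adapted from [13]. Lemma 3.3 is an inequality of Lewy–Stampacchia type [11], and related bounds for constant switching costs appear in [16, 10]. Regularization of differential equations by noise goes back to Zvonkin [17], and the role of the stable index $1$ to Tanaka, Tsuchiya and Watanabe [14]. Delarue [5] uses noise to restore uniqueness in mean-field games. Our first example is modelled on the Peano phenomenon studied by Bafico and Baldi [1].

**Outline.** Section 2 contains the assumptions and results. Section 3 constructs a candidate value function. Section 4 shows that its feedback rules are admissible, and Section 5 completes the proof of the main theorem. Section 6 gives the counterexamples and the lower bound. Auxiliary estimates and the viscosity characterization are in the appendices.

## 2 Problem formulation and main result

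### 2.1 Assumptions

Fix constants $K\ge\delta>0$.

**Assumption 2.1.**

i) The coefficients $a$ and $\sigma$ are bounded and Lipschitz. The uncontrolled solution $X^x$ of (1.1), started from $x\in E$ at time $0$, stays in $E$.

ii) The maps $(x,b)\mapsto\Xi_bx$ and $(x,\theta)\mapsto\Gamma_\theta x$ are continuous, take values in $E$, and are $1$-Lipschitz in $x$.

**Assumption 2.2.**

i) The functions $f:E\to\mathbb R$ and $\psi:E\times\mathbb R\to\mathbb R$ are bounded and Lipschitz, and $\mathcal W\psi\le\psi\le\mathcal M\psi$.

ii) The costs $\ell$ and $\chi$ are continuous, take values in $[\delta,K]$ and are $K$-Lipschitz in $x$. Condition (1.2) holds.

If a bounded Lipschitz function $\psi_0(x)$ satisfies the two inequalities in i) at $y=0$, then $\psi(x,y)=\psi_0(x)(1\wedge e^y)$ satisfies them for all $y$. Lipschitz time dependence of $a,\sigma,f,\ell,\chi$ is covered by making time a coordinate of $x$.

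A *batch* for Player 1 is a finite, possibly empty, sequence $\mathbf b$ of actions executed at one instant. We write $\Xi_{\mathbf b}$ for the composed map and $\ell(x,\mathbf b)$ for the total cost. For Player 2 we define $\Gamma_{\boldsymbol\theta}$ and $\chi(x,\boldsymbol\theta)$ in the same way.

**Assumption 2.3 (postponement).** For each $x\in E$, each batch $\mathbf b$ and each $h\in(0,1]$, there is a random batch $\mathbf b'$, measurable with respect to $(W_s)_{s\le h}$, such that
$$\mathbb E\big|\Xi_{\mathbf b'}X^x_h-X_h^{\Xi_{\mathbf b}x}\big|\le Kh,\qquad \mathbb E\,\ell(X^x_h,\mathbf b')\le(1+Kh)\,\ell(x,\mathbf b).$$
The same holds for $\Gamma$ and $\chi$.

This assumption concerns each player separately and imposes no relation between $\ell$ and $\chi$. The next lemma is proved in Appendix A. We call a function *smooth* if it is the restriction of a $C^2$ function with bounded first and second derivatives.

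**Lemma 2.4.** *Under Assumptions 2.1 and 2.2, Assumption 2.3 holds, possibly with a larger $K$, in each of the following cases.*

a) *$\sigma=0$.*

b) *The costs are smooth in $x$, uniformly in the action. Every jump map has the form $x\mapsto Qx+c$, with $\|Q\|\le1$ and $Q\sigma(x)=\sigma(Qx+c)$ on $E$.*

c) *$E=E_0\times U\times A$, with $\Xi_bx=(x^0,b,x^2)$ and $\Gamma_\theta x=(x^0,x^1,\theta)$. The three block rows of $\sigma$ depend only on $x^0$, on $(x^0,x^1)$ and on $(x^0,x^2)$, respectively. The costs $\ell(x^0,x^1,b)$ and $\chi(x^0,x^2,\theta)$ are smooth in all arguments.*

Case b) includes translations with constant $\sigma$, and switching with mode-independent $\sigma$. Case c) is a version of the two-subsystem example in [13]. In all cases the drift may couple all components.

**Remark 2.5.** Assumption 2.3 of [13] requires, for each time and each ball centred at the origin, constants $h_1,h_2>0$ with the following property. Every non-empty sequence of impulses that starts in the ball and ends within $h_1$ of its starting point has a net cost of modulus at least $h_2$.

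This cannot hold together with the other assumptions there, under which large balls are invariant and the costs are positive and locally bounded. Indeed, let Player 1 move when the accumulated net payment $\Lambda-\Theta$ is non-positive, and let Player 2 move otherwise. The pairs (state, net payment) then stay in a compact set. Two of them are therefore as close as we like, and the impulses between them violate the condition.

We also note that equation (1.3) of [13] equates only the second jumps of the two compositions. Our (1.2) equates the compositions themselves, which is the property used in the proofs of [13].

### 2.2 Notations

The filtration $\mathbb F$ is the augmented filtration of $(W,L)$.

- Intervention times are non-decreasing stopping times in $[t,T]$, and only those before $T$ are executed. Each action is measurable at its intervention time.
- The sets $\mathcal U_t$ and $\mathcal A_t$ consist of the controls with $N\in L^2$ and $\sum_{j\le M}e^{Y_{\eta_j}}\in L^2$, respectively. Equivalently, the total payments are square integrable.
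- The set $\mathcal U^S_t$ consists of the maps $u^S:\mathcal A_t\to\mathcal U_t$ such that $u^S(\alpha)$ and $u^S(\tilde\alpha)$ agree a.s. on $[t,s]$ whenever $\alpha$ and $\tilde\alpha$ do. The set $\mathcal A_t^S$ is defined symmetrically.
- We write $P_s$ for the semigroup of the uncontrolled process $Z$ and $\|\cdot\|$ for the supremum norm. The Lipschitz constants of $\varphi$ in $x$ and in $y$ are $[\varphi]_x$ and $[\varphi]_y$.
- We put $V:=\|\psi\|+T\|f\|$ and $\kappa:=K/\delta$.
- Constants $C$ depend only on the data and on $\nu$. The symbol $C_\varepsilon$ denotes a constant of the form $C\varepsilon^{-\nu/(\nu-1)}$. Both may change from line to line.

For $\nu\in(1,2]$, $s,\varepsilon\in(0,1]$ and bounded continuous $\varphi$, we have (see Appendix A)
$$\|\partial_yP_s\varphi\|\le\frac{C\|\varphi\|}{\varepsilon s^{1/\nu}},\qquad \mathbb E\sup_{r\le s}|L_r|\le Cs^{1/\nu},\qquad \mathbb E\,e^{\pm\varepsilon L_s}\le e^{Cs}. \tag{2.1}$$

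**Definition 2.6.** Let $v$ be a bounded continuous function on $[0,T]\times E\times\mathbb R$. Its *contact sets* are the closed sets
$$S_1:=\{v=\mathcal Wv\},\qquad S_2:=\{v=\mathcal Mv\}.$$
Fix Borel selections of the optimal actions in $\mathcal Wv$ and $\mathcal Mv$. Player $i$ follows the *feedback rule* if he or she is ready to intervene, with the selected action, exactly when $s<T$ and $(s,Z_s)\in S_i$. An opponent who uses a control is ready when that control has an impulse that is due and not yet executed.

Impulses are executed one at a time, and the state is updated after each. Player 1 moves if he is ready and the state is in $S_1$. Otherwise Player 2 moves if she is ready and the state is in $S_2$. Otherwise the player who is ready moves. Time advances only when nobody is ready.

### 2.3 Main result

**Theorem 2.7.** *Let Assumptions 2.1–2.3 hold, and let $\nu\in(1,2]$ and $\varepsilon\in(0,1]$.*

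i) *The game has a value $v:=\underline v=\bar v$. It is bounded, continuous and $C_\varepsilon$-Lipschitz in $z$. The derivative $\partial_yv$ exists and is continuous for $t<T$.*

ii) *For every $(t,z)$, the feedback rules of $v$ define strategies $u^{S,*}\in\mathcal U^S_t$ and $\alpha^{S,*}\in\mathcal A^S_t$. When both players follow them, they produce a pair $(u^*,\alpha^*)\in\mathcal U_t\times\mathcal A_t$ with $u^{S,*}(\alpha^*)=u^*$ and $\alpha^{S,*}(u^*)=\alpha^*$. For all $u\in\mathcal U_t$ and $\alpha\in\mathcal A_t$,*
$$J(t,z;u,\alpha^{S,*}(u))\le J(t,z;u^*,\alpha^*)=v(t,z)\le J(t,z;u^{S,*}(\alpha),\alpha).$$

iii) *The payments under $(u^*,\alpha^*)$ satisfy $\mathbb E\exp\big((\Lambda+\Theta)/C_\varepsilon\big)\le2$. If $\psi$ does not depend on $y$, then*
$$\mathbb E[\Theta]=\partial_yv(t,x,y). \tag{2.2}$$

**Corollary 2.8.** *Suppose in addition that $\nu=2$ and $E=\mathbb R^d$, and let $\mathcal L$ be the generator of $Z$. Then $v$ is the unique bounded continuous viscosity solution, with $v(T,\cdot)=\psi$, of each of the equations*
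$$\min\{v-\mathcal Wv,\max\{v-\mathcal Mv,-\partial_tv-\mathcal Lv-f\}\}=0, \tag{2.3}$$
$$\max\{v-\mathcal Mv,\min\{v-\mathcal Wv,-\partial_tv-\mathcal Lv-f\}\}=0. \tag{2.4}$$

The next theorem shows the limits of this regularization.

**Theorem 2.9.** *There is a game with $\sigma=0$ and $\psi=0$ that satisfies Assumptions 2.1–2.3 and has the following two properties.*

i) *If $\nu\in(0,1)$ and $0\le\varepsilon\le(1-\nu)/16$, then $\bar v-\underline v\ge1$ at some initial state.*

ii) *If $\nu\in(1,2]$, there is a $c>0$ such that, for every $\varepsilon\in(0,1]$, the saddle point of Theorem 2.7 has $\mathbb E[\Theta]\ge c\,\varepsilon^{-\nu/(\nu-1)}$ at some initial state.*

*There is also a game that satisfies Assumptions 2.1 and 2.2 and has the following property.*

iii) *If $\nu\in(1,2)$ and $\varepsilon$ is small enough, then $\bar v-\underline v\ge1$ at some initial state.*

Thus Assumption 2.3 cannot be dropped when $1<\nu<2$. We do not settle whether it can be dropped when $\nu=2$, and we do not settle the case $\nu=1$.

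## 3 A discretization of the game

The hypotheses of Theorem 2.7 are in force in Sections 3–5. Until it is identified with the value, $v$ denotes the function given by the following proposition.

**Proposition 3.1.** *There is a function $v$ with $\|v\|\le V$, $v(T,\cdot)=\psi$ and $\mathcal Wv\le v\le\mathcal Mv$ that has the following properties.*

a) *$|v(t,z)-v(t',z')|\le C_\varepsilon(|z-z'|+|t-t'|^{1/2})$.*

b) *Let $Z$ be uncontrolled and start from any $(t,z)$. Then*
$$v(s,Z_s)+\int_t^s\big(f(X_r)+C_\varepsilon\mathbf 1_{S_1}(r,Z_r)\big)dr\quad\text{is a submartingale,}$$
$$v(s,Z_s)+\int_t^s\big(f(X_r)-C_\varepsilon\mathbf 1_{S_2}(r,Z_r)\big)dr\quad\text{is a supermartingale.}$$

c) *The derivative $\partial_yv$ exists and is continuous for $t<T$. If $\psi$ does not depend on $y$, then $\|\partial_yv(t,\cdot)\|\to0$ as $t\to T$.*

We prove this through four lemmas. Let $\overline{\mathcal W}$ and $\overline{\mathcal M}$ be defined like $\mathcal W$ and $\mathcal M$, but with the supremum and infimum taken over all batches, including the empty one. Then
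$$\overline{\mathcal W}\varphi=\varphi\vee\mathcal W\overline{\mathcal W}\varphi,\qquad\overline{\mathcal M}\varphi=\varphi\wedge\mathcal M\overline{\mathcal M}\varphi. \tag{3.1}$$
If $\|\varphi\|\le V$, only batches with a payment of at most $2V$ matter. A batch of length $k$ has cost at least $k\delta$, and its cost is $kK$-Lipschitz in $x$. Hence
$$\ell(x',\mathbf b)\le(1+\kappa|x-x'|)\,\ell(x,\mathbf b), \tag{3.2}$$
and the same holds for $\chi$. Put $\Pi:=\overline{\mathcal W}\,\overline{\mathcal M}$.

**Lemma 3.2.** *Let $\varphi$ be Lipschitz with $\|\varphi\|\le V$. Then*
$$-V\le\overline{\mathcal M}\varphi\le\Pi\varphi\le\overline{\mathcal W}\varphi\le V,\qquad \mathcal W\Pi\varphi\le\Pi\varphi\le\mathcal M\Pi\varphi.$$
*Moreover, $[\Pi\varphi]_x\le[\varphi]_x+4\kappa V$ and $[\Pi\varphi]_y\le[\varphi]_y+2V$.*

*Proof.* The first chain follows from monotonicity of the operators and positivity of the costs. The inequality $\mathcal W\Pi\varphi\le\Pi\varphi$ follows from (3.1).

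The function $g:=\overline{\mathcal M}\varphi$ satisfies $g\le\mathcal Mg$. By (1.2), for all $\mathbf b$ and $\theta$,
$$g(\Xi_{\mathbf b}x,y)-\ell(x,\mathbf b)\le g(\Xi_{\mathbf b}\Gamma_\theta x,y)-\ell(\Gamma_\theta x,\mathbf b)+e^y\chi(x,\theta).$$
Taking the supremum over $\mathbf b$ gives $\Pi\varphi\le\mathcal M\Pi\varphi$.

For the Lipschitz bounds, use the same batch at two different points. By (3.2), each of $\overline{\mathcal W}$ and $\overline{\mathcal M}$ adds at most $2\kappa V$ to $[\varphi]_x$. The operator $\overline{\mathcal W}$ does not increase $[\varphi]_y$. Finally,
$$|\overline{\mathcal M}\varphi(x,y')-\overline{\mathcal M}\varphi(x,y)|\le[\varphi]_y|y'-y|+2V(e^{|y'-y|}-1),$$
and subdividing the interval between $y$ and $y'$ gives the last bound. ∎

Let $h=T/n\le1$ and $t_i=ih$. Define
$$v_n:=\psi,\qquad w_i:=P_hv_{i+1}+hf,\qquad v_i:=\Pi w_i\quad(0\le i<n).$$
All these functions are bounded by $V$. There is a $c_0\ge0$ such that
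$$\mathbb E|X^x_h-X^{x'}_h|^2\le e^{c_0h}|x-x'|^2.$$
By Lemma 3.2, the constants
$$H_x:=\max_i[v_i]_x,\qquad H_y:=\max_i[v_i]_y$$
are therefore finite for each $n$. We will bound them uniformly in $n$.

**Lemma 3.3.** *For $i<n$,*
$$0\le\overline{\mathcal W}w_i-w_i\le Ch(1+H_x),\qquad0\le w_i-\overline{\mathcal M}w_i\le Ch(1+H_x).$$
*In particular, $\|v_i-w_i\|\le Ch(1+H_x)$.*

*Proof.* Put $\varphi=v_{i+1}$. Take a batch $\boldsymbol\theta$ with $e^y\chi(x,\boldsymbol\theta)\le2V$, and let $\boldsymbol\theta'$ be given by Assumption 2.3. Iterating $\varphi\le\mathcal M\varphi$ gives
$$\varphi(X^x_h,Y_h)\le\varphi(\Gamma_{\boldsymbol\theta'}X^x_h,Y_h)+e^{Y_h}\chi(X^x_h,\boldsymbol\theta').$$
Take expectations, using (2.1) and the independence of $W$ and $L$:
$$P_h\varphi(x,y)\le P_h\varphi(\Gamma_{\boldsymbol\theta}x,y)+KhH_x+e^{Ch}(1+Kh)\,e^y\chi(x,\boldsymbol\theta).$$
Since the payment is at most $2V$, it follows that
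$$w_i(x,y)\le w_i(\Gamma_{\boldsymbol\theta}x,y)+e^y\chi(x,\boldsymbol\theta)+Ch(1+H_x).$$
This proves the second estimate. The first follows in the same way from $\varphi\ge\mathcal W\varphi$. The last follows from $\overline{\mathcal M}w_i\le v_i\le\overline{\mathcal W}w_i$. ∎

A change in $x$ changes the cost of every impulse, and we have no bound on the number of impulses. The next lemma compensates all these changes at once, by shifting $y$ and rescaling the payoff.

**Lemma 3.4.** *$H_x\le C(1+H_y)$.*

*Proof.* Fix $r>0$, write $\rho=|x-x'|$, and define
$$D\varphi(x,x',y):=\varphi(x,y)-e^{-\kappa r}\varphi(x',y+2\kappa r).$$
Then
$$\big|D\varphi(x,x',y)-\varphi(x,y)+\varphi(x',y)\big|\le\kappa r\,(2[\varphi]_y+\|\varphi\|). \tag{3.3}$$

**Step 1.** Let $\omega$ be non-decreasing, and suppose that $D\varphi\le\omega(\rho)$ whenever $\rho\le r$. We claim that $D\Pi\varphi$ satisfies the same bound.

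For $\rho\le r$, (3.2) gives $e^{-\kappa r}\ell(x',\mathbf b)\le\ell(x,\mathbf b)$ and $\chi(x,\boldsymbol\theta)\le e^{\kappa r}\chi(x',\boldsymbol\theta)$. The jump maps do not increase $\rho$, so
$$\varphi(\Xi_{\mathbf b}x,y)-\ell(x,\mathbf b)\le e^{-\kappa r}\big[\varphi(\Xi_{\mathbf b}x',y+2\kappa r)-\ell(x',\mathbf b)\big]+\omega(\rho),$$
$$\varphi(\Gamma_{\boldsymbol\theta}x,y)+e^y\chi(x,\boldsymbol\theta)\le e^{-\kappa r}\big[\varphi(\Gamma_{\boldsymbol\theta}x',y+2\kappa r)+e^{y+2\kappa r}\chi(x',\boldsymbol\theta)\big]+\omega(\rho).$$
Thus both $\overline{\mathcal W}$ and $\overline{\mathcal M}$ preserve the bound.

**Step 2.** By (3.3), there is a $c_1$, depending only on the data, such that $D\psi\le c_1r$ and $Df\le c_1r$ whenever $\rho\le r$. Put $\lambda:=H_x+\kappa(2H_y+V)$. We claim that, for all $x,x',y$ and $i$,
$$Dv_i(x,x',y)\le c_1(1+T-t_i)\,r+\lambda e^{c_0(T-t_i)}\rho^2/r. \tag{3.4}$$
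If $\rho>r$, then (3.3) gives $Dv_i\le\lambda\rho\le\lambda\rho^2/r$.

For $\rho\le r$ we use backward induction. The case $i=n$ holds by the choice of $c_1$. Next,
$$Dw_i(x,x',y)=\mathbb E\,Dv_{i+1}(X^x_h,X^{x'}_h,Y_h)+h\,Df(x,x',y).$$
If (3.4) holds at $i+1$, this is bounded by the right-hand side of (3.4) at $i$. Step 1 transfers the bound to $v_i$.

**Step 3.** Given $x\ne x'$, choose $r=2e^{c_0T}\rho$. By (3.3) and (3.4),
$$v_i(x,y)-v_i(x',y)\le C(1+H_y)\rho+\tfrac12\lambda\rho.$$
Hence $H_x\le C(1+H_y)+H_x/2$. Since $H_x$ is finite, the lemma follows. ∎

**Lemma 3.5.** *For all large $n$, $H_x+H_y\le C_\varepsilon$.*

*Proof.* Put $g_j:=v_j-P_hv_{j+1}$. Lemmas 3.3 and 3.4 give $\|g_j\|\le Ch(1+H_y)$.

Let $s=m_0h\le1$ with $m_0\ge1$ an integer. For $i<n$, put $m=m_0\wedge(n-i)$. Then
$$w_i=hf+P_{mh}v_{i+m}+\sum_{j=1}^{m-1}P_{jh}g_{i+j}.$$
The first term does not depend on $y$. The Lipschitz constant in $y$ of the second is at most $C\varepsilon^{-1}s^{-1/\nu}$ if $m=m_0$, and at most $[\psi]_y$ otherwise. We apply (2.1) to each term of the sum. Since $\nu>1$,
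$$\sum_{j=1}^{m-1}h(jh)^{-1/\nu}\le Cs^{1-1/\nu}.$$
Together with Lemma 3.2, this gives a constant $c_2\ge1$, independent of $\varepsilon$, $s$ and $n$, such that
$$H_y\le c_2\varepsilon^{-1}\big(s^{-1/\nu}+s^{1-1/\nu}(1+H_y)\big).$$
Put $s_0=(\varepsilon/(2c_2))^{\nu/(\nu-1)}$. Once $h\le s_0/2$, we can choose $s\in[s_0/2,s_0]$. The coefficient of $H_y$ on the right is then at most $1/2$, so
$$H_y\le C\varepsilon^{-1}s_0^{-1/\nu}\le C_\varepsilon.$$
Lemma 3.4 bounds $H_x$. ∎

*Proof of Proposition 3.1.* The preceding lemmas give $\|v_i-P_{mh}v_{i+m}\|\le C_\varepsilon mh$. We also have
$$\|P_s\varphi-\varphi\|\le C([\varphi]_x+[\varphi]_y)\sqrt s\qquad(s\le T).$$
So the linear interpolations in time of $(v_i)$ satisfy a), uniformly in large $n$. A subsequence converges locally uniformly, and we call its limit $v$. The operators $\mathcal W$ and $\mathcal M$ are continuous under this convergence. This proves a) and the obstacle inequalities.

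To prove b), let $c_\varepsilon h$ be the bound in Lemma 3.3, where $c_\varepsilon\le C_\varepsilon$. Put $g=\overline{\mathcal M}w_i$, so that $v_i-2c_\varepsilon h\le g\le v_i$. By (3.1):

- where $v_i>\mathcal Wv_i$, we have $v_i=g\le w_i$;
- where $v_i<\mathcal Mv_i-2c_\varepsilon h$, we have $g<\mathcal Mg$, and hence $w_i=g\le v_i$.

Consequently,
$$-C_\varepsilon h\,\mathbf 1_{[\mathcal Mv_i-v_i\le2c_\varepsilon h]}\le v_i-P_hv_{i+1}-hf\le C_\varepsilon h\,\mathbf 1_{[v_i=\mathcal Wv_i]}.$$
Let $\omega_k(r)=1\wedge(2-kr)^+$. For small $h$, the two indicators are bounded by $\omega_k(\mathcal Mv_i-v_i)$ and $\omega_k(v_i-\mathcal Wv_i)$. Iterate the resulting inequalities, let $n\to\infty$ along the subsequence, and then let $k\to\infty$. For $t\le s$ we obtain
$$v(t,\cdot)\ge P_{s-t}v(s,\cdot)+\int_t^sP_{r-t}\big(f-C_\varepsilon\mathbf 1_{S_2}(r,\cdot)\big)dr,$$
and the reverse inequality with $f+C_\varepsilon\mathbf 1_{S_1}$ in the integral. The Markov property gives b).

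To prove c), note that b) implies $\|v(t,\cdot)-P_sv(t+s,\cdot)\|\le C_\varepsilon s$. For $0<s\le1\wedge(T-t)$ and $s_k=2^{-k}s$, we therefore have
$$v(t,\cdot)=P_sv(t+s,\cdot)+\sum_{k\ge1}P_{s_k}\big[v(t+s_k,\cdot)-P_{s_k}v(t+2s_k,\cdot)\big].$$
Each term has a $y$-derivative that is continuous in $(t,z)$, by formula (A.1). By (2.1), the derivative of the $k$-th term is bounded by $C_\varepsilon\varepsilon^{-1}s_k^{1-1/\nu}$, which is summable. Hence $\partial_yv$ exists and is continuous for $t<T$.

If $\psi$ does not depend on $y$, take $s=T-t$. The derivative of the first term then vanishes, and that of the sum tends to zero uniformly as $t\to T$. ∎

## 4 The feedback strategies

A *play* is a sequence of stopping times $t=\phi_0\le\phi_1\le\dots\le T$ together with one impulse at each $\phi_m<T$, $m\ge1$. The identity of the mover and the action are $\mathcal F_{\phi_m}$-measurable. We do not assume that $\phi_m$ reaches $T$. Let $Z^m$, $\Lambda^m$ and $\Theta^m$ be the state and the accumulated payments just after step $m$, and put
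$$R_m:=v(\phi_m,Z^m)+\int_t^{\phi_m}f(X_s)\,ds-\Lambda^m+\Theta^m.$$
Each $R_m$ is integrable, because $\sup_se^{Y_s}$ is. Definition 2.6 always produces a play, since the contact sets are closed and the paths are right-continuous.

We use the Garsia–Neveu inequality [6, VI.99] in the following form. Let $(c_m)$ be non-negative and adapted to a filtration $(\mathcal G_m)$, and let $\zeta\ge0$. Then, for $p\ge1$,
$$\mathbb E\Big[\sum_{j\ge m}c_j\,\Big|\,\mathcal G_m\Big]\le\mathbb E[\zeta\mid\mathcal G_m]\ \text{ for all }m\quad\Longrightarrow\quad\Big\|\sum_jc_j\Big\|_{L^p}\le p\,\|\zeta\|_{L^p}. \tag{4.1}$$

**Lemma 4.1.** *The feedback rules define strategies $u^{S,*}\in\mathcal U^S_t$ and $\alpha^{S,*}\in\mathcal A_t^S$. For all $u\in\mathcal U_t$ and $\alpha\in\mathcal A_t$,*
$$J(t,z;u,\alpha^{S,*}(u))\le v(t,z)\le J(t,z;u^{S,*}(\alpha),\alpha).$$

*Proof.* Let Player 1 follow his rule against $\alpha\in\mathcal A_t$. Each of his impulses raises $v$ by exactly the amount he pays, which is therefore at most $2V$. An impulse of Player 2 lowers $v$ by at most the amount she pays. Between impulses the state is outside $S_1$. By Proposition 3.1 b), the strong Markov property and optional sampling, $(R_m)$ is a submartingale.

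Since $\|v\|\le V$ and $T\|f\|\le V$, monotone convergence gives, for $m\ge1$,
$$\mathbb E[\Lambda^\infty-\Lambda^{m-1}\mid\mathcal F_{\phi_m}]\le5V+\mathbb E[\Theta^\infty-\Theta^m\mid\mathcal F_{\phi_m}]. \tag{4.2}$$
Now $\Theta^\infty\le K\sum_{j\le M}e^{Y_{\eta_j}}\in L^2$, so (4.1) gives $\Lambda^\infty\in L^2$. Thus his impulses form a control $u^{S,*}(\alpha)\in\mathcal U_t$, and $\phi_m=T$ eventually. The construction is non-anticipative path by path.

By (1.2), the play has the same payoff as the pair $(u^{S,*}(\alpha),\alpha)$. Letting $m\to\infty$ in $\mathbb ER_m\ge R_0$ gives the second inequality.

The argument for Player 2 is symmetric. In her case, $\Theta^\infty\in L^2$ implies finitely many impulses because each payment is at least $\delta\inf_se^{Y_s}>0$. ∎

The bound (4.2) is circular when both players follow their rules. The derivative $\partial_yv$ supplies the missing estimate.

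**Proposition 4.2.** *Suppose that both players follow their feedback rules. Then they make finitely many impulses, and their payments satisfy Theorem 2.7 iii).*

*Proof.* We may assume $t<T$. Put $G:=\partial_yv$, so that $|G|\le C_\varepsilon$. Fix $T'\in(t,T)$ and let $S:=S_1\cup S_2\cup\{s\ge T'\}$, which is closed.

**Step 1: between impulses.** Let $Z$ be uncontrolled and start from $(s,x,y)\notin S$. Let $\vartheta$ be its entrance time in $S$, and let $\vartheta_k$ be the first time at which its space-time distance to $S$ is at most $1/k$.

For $|r|<1/k$, the translated process $(X,Y+r)$ avoids $S$ before $\vartheta_k$. Both parts of Proposition 3.1 b) then give
$$v(s,x,y+r)=\mathbb E\Big[v(\vartheta_k,X_{\vartheta_k},Y_{\vartheta_k}+r)+\int_s^{\vartheta_k}f(X_{s'})\,ds'\Big].$$
Differentiating at $r=0$ by dominated convergence, we get $G(s,x,y)=\mathbb E\,G(\vartheta_k,Z_{\vartheta_k})$.

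The process $Z$ is quasi-left-continuous and $S$ is closed. Hence $\vartheta_k\uparrow\vartheta$ and $Z_{\vartheta_k}\to Z_\vartheta$ a.s. Since $G$ is bounded and continuous up to time $T'$,
$$G(s,x,y)=\mathbb E\,G(\vartheta,Z_\vartheta).$$

**Step 2: at impulses.** Suppose that Player 2 uses the action $\theta$ at $(s,x,y)$. The function
$$y'\mapsto v(s,\Gamma_\theta x,y')+e^{y'}\chi(x,\theta)-v(s,x,y')$$
is non-negative and vanishes at $y$. Its derivative at $y$ is therefore zero:
$$G(s,x,y)=G(s,\Gamma_\theta x,y)+e^y\chi(x,\theta).$$
If Player 1 uses the action $b$, the same argument gives $G(s,x,y)=G(s,\Xi_bx,y)$, because $\ell$ does not depend on $y$.

**Step 3: conclusion.** Halt the play at $T'$, executing no impulse at that time. By Steps 1 and 2 and the strong Markov property, $G$ plus the accumulated payment of Player 2 is a martingale along the steps of the halted play. Let the number of steps tend to infinity, and then let $T'\uparrow T$. By monotone convergence,
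$$\mathbb E[\Theta^\infty-\Theta^m\mid\mathcal F_{\phi_m}]\le2C_\varepsilon.$$
The proof of (4.2) applies to this play as well, and each single payment is at most $2V$. So (4.1), with $\zeta$ constant, gives
$$\|\Lambda^\infty+\Theta^\infty\|_{L^p}\le p\,C_\varepsilon\qquad(p\ge1).$$
Expanding the exponential and using $p^p\le e^pp!$ yields the exponential bound. Each payment is at least $\delta(1\wedge\inf_se^{Y_s})$, so the number of impulses is a.s. finite.

The halted play thus reaches $T'$, and the martingale property shows that
$$\big|G(t,z)-\mathbb E[\text{payments of Player 2 before }T']\big|\le\|G(T',\cdot)\|.$$
If $\psi$ does not depend on $y$, the right-hand side tends to zero as $T'\uparrow T$. This proves (2.2). ∎

## 5 Proof of Theorem 2.7

Lemma 4.1 gives $\underline v\le v\le\bar v$. For the reverse inequalities we must construct a good control against an arbitrary strategy. Two rules that respond instantly need not have a common outcome, so we let the player with the control act only on a time grid.

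**Proposition 5.1.** *$\bar v\le v\le\underline v$.*

*Proof.* Fix $(t,z)$ with $t<T$, a number $r\in(0,1]$, and a grid $t_i=t+ih$ with $h=(T-t)/n\le1$.

**Step 1: a control for Player 2.** Let $u^S\in\mathcal U^S_t$ and put $\tilde v(s,x,y):=v(s,x,y+r)$. At each $t_i<T$, Player 2 starts from $(X_{t_i-},Y_{t_i})$, with the convention $X_{t-}=x$. As long as the current point $(x',y')$ satisfies
$$\min_\theta\big\{\tilde v(t_i,\Gamma_\theta x',y')+e^{r/2}e^{y'}\chi(x',\theta)\big\}\le\tilde v(t_i,x',y'),$$
she applies a measurably selected minimizer. Each such impulse lowers $\tilde v$ by at least the payment. She therefore stops after finitely many impulses, having paid at most $2V$.

Her batch at $t_i$ depends only on the opponent's impulses in $[t,t_i)$. By non-anticipativity, these depend only on her batches at $t_0,\dots,t_{i-1}$. Induction on $i$ thus produces a control $\alpha\in\mathcal A_t$ that obeys this rule against $u:=u^S(\alpha)$. By (1.2), we may execute her impulses first at each $t_i$.

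Let $I$ be the total time during which $(s,X_s,Y_s+r)\in S_2$. An impulse of Player 1 raises $\tilde v$ by at most his payment. An impulse of Player 2 lowers it by at least $e^{r/2}$ times her payment. Proposition 3.1 b) therefore gives, with $J=J(t,z;u,\alpha)$,
$$J+(e^{r/2}-1)\,\mathbb E\Theta\le v(t,z)+C_\varepsilon(r+\mathbb EI). \tag{5.1}$$

**Step 2: the time in the contact set.** Put
$$\Delta(s,x,y):=1\wedge(\mathcal Mv-v)(s,x,y+r).$$
In this expression the payment may be capped at $2V+1$ without changing $\Delta$. The capped payment is Lipschitz in $(x,y)$, uniformly in the action. Hence $\Delta$ satisfies the estimate in Proposition 3.1 a).

After the batch at $t_i$, the stopping rule gives
$$\Delta\ge1\wedge\big((e^r-e^{r/2})\,\delta e^{Y_{t_i}}\big).$$
By Markov's inequality, the uncontrolled process started from that point reaches $\{\Delta=0\}$ before $t_{i+1}$ with conditional probability at most
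$$C_\varepsilon\sqrt h\,\big(1+r^{-1}e^{-Y_{t_i}}\big).$$
So the intervals $[t_i,t_{i+1})$ that contain no impulse of Player 1 contribute $O(\sqrt h)$ to $\mathbb EI$, uniformly in $u^S$. The other intervals have total length at most $hN\le h\Lambda/\delta$.

If $J<-V$, then $J\le v(t,z)$ already. Otherwise $\mathbb E\Lambda\le2V+\mathbb E\Theta$, and so
$$\mathbb EI\le h\,\mathbb E\Theta/\delta+O(\sqrt h).$$
For small $h$, the term in $\mathbb E\Theta$ is absorbed by the left-hand side of (5.1). In both cases
$$J\le v(t,z)+C_\varepsilon r+O(\sqrt h).$$
Letting $h\to0$ and then $r\to0$ proves $\bar v\le v$.

**Step 3: a control for Player 1.** Let $\alpha^S\in\mathcal A^S_t$, and now put $\tilde v(s,x,y):=e^rv(s,x,y-r)$. An impulse of Player 2 lowers $\tilde v$ by at most her payment. At grid times, Player 1 applies a maximizer as long as
$$\max_b\big\{\tilde v(t_i,\Xi_bx',y')-e^{r/2}\ell(x',b)\big\}\ge\tilde v(t_i,x',y').$$
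As in Step 1, this defines a control $u\in\mathcal U_t$. Let $I$ now be the time during which $(s,X_s,Y_s-r)\in S_1$. Then, with $J=J(t,z;u,\alpha^S(u))$,
$$J-(e^{r/2}-1)\,\mathbb E\Lambda\ge v(t,z)-C_\varepsilon(r+\mathbb EI).$$
After each of his batches, $v-\mathcal Wv\ge(1-e^{-r/2})\delta$ at the shifted point. So the intervals without an impulse of Player 2 again contribute $O(\sqrt h)$.

The other intervals have total length at most $T\wedge hM$, and
$$\mathbb E[T\wedge hM]\le\sqrt h\,\mathbb E\Theta/\delta+T\,\mathbb P\big(\inf_se^{Y_s}<\sqrt h\big).$$
The last probability tends to zero with $h$. If $J>V$, then $J\ge v(t,z)$ already. Otherwise $\mathbb E\Theta\le2V+\mathbb E\Lambda$, and we absorb the term in $\mathbb E\Lambda$ as before. This proves $\underline v\ge v$. ∎

*Proof of Theorem 2.7.* Part i) follows from Lemma 4.1 and Propositions 3.1 and 5.1. Proposition 4.2 gives iii) and shows that $(u^*,\alpha^*)\in\mathcal U_t\times\mathcal A_t$.

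Replace one player's rule by his or her realized control. By induction on the steps, the order of moves in Definition 2.6 reproduces the same play: Player 1 moves in $S_1$, and Player 2 moves in $S_2\setminus S_1$. Hence $u^{S,*}(\alpha^*)=u^*$ and $\alpha^{S,*}(u^*)=\alpha^*$. Part ii) now follows from Lemma 4.1. ∎

## 6 Proof of Theorem 2.9

Both examples are versions of matching pennies. The state is $x=(q,i,j)$ with $i,j\in\{-1,1\}$. The only impulse of Player 1 changes the sign of $i$, and the only impulse of Player 2 changes the sign of $j$. We take
$$T=1,\qquad f=ij,\qquad\psi=0,\qquad\ell=\tfrac12e^{-g(q)},\qquad\chi=\tfrac12,$$
and start from $x_0=(0,1,1)$.

- In **Game I**, $q\in\mathbb R$ and $dq=ij\,ds$. The function $g(q)$ is $q$ truncated to $[-1,1]$. We put $\zeta_s:=s$.
- In **Game II**, $q=(q^+,q^-)\in\mathbb R^3\times\mathbb R^3$ and $dq^\pm=\mathbf 1_{[ij=\pm1]}\,dB$, where $B$ consists of three components of $W$. The function $g(q)$ is $|q^+|-|q^-|$ truncated to $[-1,1]$. We put $\zeta_s:=1\wedge|B_s|$.

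Both games satisfy Assumptions 2.1 and 2.2. Game I satisfies Assumption 2.3 by Lemma 2.4 a). In both, if $ij=\pm1$ throughout $[0,s)$, then $g(q_s)=\pm\zeta_s$. Thus the player who holds the preferred sign of $ij$ gains a cost advantage.

For $y\ge0$, put
$$\tau:=\inf\{s\ge0:\varepsilon|L_s|>y+\zeta_s\}\wedge1,\qquad\pi(y):=\mathbb P(\tau<1).$$

**Lemma 6.1.** *In both games, $\bar v(0,x_0,y)-\underline v(0,x_0,-y)\ge\frac32-4\pi(y)$.*

*Proof.* Start from $(x_0,y)$. Before $\tau$, let Player 1 restore $ij=1$ at once whenever necessary. From $\tau$ on, he does nothing.

For $s<\tau$ we have $Y_s\ge-\zeta_s=-g(q_s)$. Each of his impulses therefore answers a simultaneous impulse of Player 2 that costs at least as much. Hence $\Lambda\le\Theta$, the strategy is admissible, and
$$J\ge\mathbb E[2\tau-1]\ge1-2\pi(y).$$

Now start from $(x_0,-y)$, and let Player 2 maintain $ij=-1$ before $\tau$ in the same way. For $s<\tau$ we have $Y_s\le\zeta_s=-g(q_s)$. Apart from a possible impulse at time $0$, each of her impulses answers one that costs at least as much. Hence $\Theta\le\Lambda+\frac12$, and
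$$J\le\mathbb E[1-2\tau]+\tfrac12\le-\tfrac12+2\pi(y).$$
Subtracting the two bounds proves the lemma. ∎

*Proof of Theorem 2.9.* In each case we show that $\pi(y)\le1/8$ for a suitable $y$. The difference in Lemma 6.1 is then at least $1$. Write $L^*_s=\sup_{r\le s}|L_r|$.

i) Consider Game I with $\nu<1$. The total variation $\Sigma$ of $L$ is a subordinator with $\mathbb E\Sigma_1=2/(1-\nu)$. By exchangeability of its increments, $\Sigma_s/s$ is a non-negative martingale as $s$ decreases from $1$ to $0$. The maximal inequality gives
$$\pi(0)\le\mathbb P\Big(\varepsilon\sup_{0<s\le1}\Sigma_s/s>1\Big)\le\frac{2\varepsilon}{1-\nu}\le\frac18.$$

ii) Consider Game I with $\nu>1$. For $y>0$, split time at the points $2^ky$ and use (2.1):
$$\pi(y)\le\sum_{k\ge0}\mathbb P\big(\varepsilon L^*_{1\wedge2^ky}>2^{k-1}y\big)\le C\varepsilon\sum_{k\ge0}(2^ky)^{1/\nu-1}\le C\varepsilon\,y^{1/\nu-1}.$$
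Thus $\pi(y_\varepsilon)\le1/8$ for $y_\varepsilon=c_3\varepsilon^{\nu/(\nu-1)}$, with $c_3$ large and independent of $\varepsilon$. By Theorem 2.7 and Lemma 6.1,
$$v(0,x_0,y_\varepsilon)-v(0,x_0,-y_\varepsilon)\ge1.$$
The mean value theorem and (2.2) give a $y\in(-y_\varepsilon,y_\varepsilon)$ at which
$$\mathbb E[\Theta]=\partial_yv(0,x_0,y)\ge\frac1{2y_\varepsilon}.$$

iii) Consider Game II with $1<\nu<2$ and $y=0$. For $k\ge0$, put
$$\rho_k=\big(\varepsilon\,2^{-k(1/\nu-1/2)}\big)^{1/2}\le1.$$
If $\varepsilon|L_s|>\zeta_s$ for some $s\in[2^{-k-1},2^{-k}]$, then
$$\inf_{s\ge2^{-k-1}}|B_s|\le\rho_k2^{-k/2}\qquad\text{or}\qquad\varepsilon L^*_{2^{-k}}>\rho_k2^{-k/2}.$$
Three-dimensional Brownian motion started from $b$ hits the centred ball of radius $\rho$ with probability at most $\rho/|b|$. So the first event has probability at most $C\rho_k$. By (2.1), so does the second. Hence $\pi(0)\le C\sum_k\rho_k\le C\sqrt\varepsilon$, which is at most $1/8$ for small $\varepsilon$. ∎

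## Appendix A: Auxiliary estimates

*Proof of (2.1).* If $L_s$ has a smooth density $p_s$ with $p_s'\in L^1$, then
$$\partial_yP_s\varphi(x,y)=-\frac1\varepsilon\int\mathbb E\,\varphi(X^x_s,y+\varepsilon r)\,p_s'(r)\,dr. \tag{A.1}$$
For $\nu=2$, the three estimates are now standard.

Let $1<\nu<2$. The characteristic exponent of $L$ is smooth, has polynomially bounded derivatives, and grows like $|\xi|^\nu$. Hence $p_1$ is a Schwartz function.

Write $L=L'+L''$, where $L'$ contains the jumps of size at most $s^{1/\nu}$ and $L''$ is independent of $L'$. The process $(L'_{sr})_{r\le1}$ has the law of $(s^{1/\nu}L_r)_{r\le1}$. It follows that $\|p_s'\|_{L^1}\le s^{-1/\nu}\|p_1'\|_{L^1}$, which gives the first estimate.

The expected total variation of $L''$ on $[0,s]$ is
$$2s\int_{s^{1/\nu}}^1r^{-\nu}dr\le Cs^{1/\nu}.$$
Together with the scaling of $L'$, this gives the second estimate. The third follows from
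$$\log\mathbb E\,e^{\pm\varepsilon L_s}=s\int_{-1}^1(\cosh(\varepsilon r)-1)\,|r|^{-1-\nu}dr\le Cs.$$
∎

*Proof of Lemma 2.4.* We treat Player 1; the proof for Player 2 is the same. Each term of $\ell(x,\mathbf b)$ is at least $\delta$. For the cost estimate it therefore suffices that postponement raises the expectation of each term by at most $Ch$.

a) Take $\mathbf b'=\mathbf b$. Every trajectory moves by at most $\|a\|h$, and all composed jump maps are $1$-Lipschitz. So the position error is at most $2\|a\|h$, and each cost term changes by at most $K\|a\|h$.

b) Take $\mathbf b'=\mathbf b$. Compositions of the jump maps are again of the stated form. The process $\Xi_{\mathbf b}X^x-X^{\Xi_{\mathbf b}x}$ starts from zero. Its drift is bounded by $2\|a\|$, and its diffusion coefficient is $\sigma(\Xi_{\mathbf b}X^x)-\sigma(X^{\Xi_{\mathbf b}x})$. By Grönwall's lemma, its $L^2$ norm at time $h$ is at most $Ch$. Each cost term is a smooth function of $X^x_h$ with uniformly bounded derivatives, so Itô's formula gives the cost estimate.

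c) Let $x_m$ be the state after the first $m$ impulses of $\mathbf b$. Let $b'_m$ be the middle component of $X^{x_m}_h$, which lies in $U$. Then $\Xi_{\mathbf b'}X^x_h$ and $X_h^{\Xi_{\mathbf b}x}$ have the same middle component. Their remaining components have the same initial value, bounded drifts, and the same diffusion coefficient as a function of $(x^0,x^2)$. Grönwall's lemma applies as in b). The $m$-th cost term is a smooth function of $(X_h^x,X_h^{x_{m-1}},X_h^{x_m})$, so Itô's formula again gives the cost estimate. ∎

## Appendix B: Proof of Corollary 2.8

Viscosity solutions are understood as in [13], with the non-local terms evaluated on the solution itself.

By Proposition 3.1 b) and Itô's formula, $v$ is a subsolution of $-\partial_tv-\mathcal Lv=f$ outside $S_1$ and a supersolution outside $S_2$. Since $\mathcal Wv\le v\le\mathcal Mv$, it solves both (2.3) and (2.4).

Let $w$ be a bounded continuous solution of either equation. The left-hand side of (2.3) is at most that of (2.4). So $w$ is a subsolution of (2.3) and a supersolution of (2.4).

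Fix $r,\eta_1,\eta_2\in(0,1]$ and write $\langle x\rangle=(1+|x|^2)^{1/2}$. Put
$$\tilde v(t,x,y):=e^{-r}v(t,x,y+2r),$$
$$\Phi:=\eta_1\big(\langle y\rangle+t^{-1}\big)+\eta_2\langle x\rangle+c_4(r+\eta_1+\eta_2)(T-t).$$
We choose $c_4$, depending only on the data, so that $-\partial_t\Phi-\mathcal L\Phi>r\|f\|$. An impulse increases $\Phi$ by at most $C\eta_2$, because the jump maps are $1$-Lipschitz and the action sets are compact.

The function $w-\tilde v-\Phi$ attains its maximum at some $(t,x,y)$ with $t>0$. For fixed $\eta_1$, the coordinate $y$ stays bounded as $\eta_2\to0$. Suppose that $t<T$. We suppress $t$ and $y$ in the next two displays.

For small $\eta_2$ and every $b$, maximality gives
$$w(\Xi_bx)-w(x)\le\tilde v(\Xi_bx)-\tilde v(x)+C\eta_2\le e^{-r}\ell(x,b)+C\eta_2<\ell(x,b).$$
So $w>\mathcal Ww$ near the maximum point. There $w$ is a subsolution of the linear equation. It also satisfies $w\le\mathcal Mw$ there, by continuity and the density of the points at which it has a superjet.

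For small $\eta_2$ and every $\theta$, it follows that
$$\tilde v(x)-\tilde v(\Gamma_\theta x)\le w(x)-w(\Gamma_\theta x)+C\eta_2\le e^y\chi(x,\theta)+C\eta_2<e^{y+r}\chi(x,\theta).$$
This says that $(t,x,y+2r)\notin S_2$. So near the maximum point, $\tilde v$ is a supersolution of the linear equation with source $e^{-r}f$.

For a linear equation with Lipschitz $a$ and $\sigma$, a subsolution minus a supersolution is a subsolution with the difference of the sources. This is the standard consequence of [4, Theorem 8.3]. Testing $w-\tilde v$ with $\Phi$ gives
$$-\partial_t\Phi-\mathcal L\Phi\le(1-e^{-r})f\le r\|f\|,$$
a contradiction.

Hence the maximum is attained at $t=T$, and $w-\tilde v-\Phi\le Cr$ everywhere. Let $\eta_2$, $\eta_1$ and $r$ tend to zero, in that order. We get $w\le v$ for $t>0$, and for $t=0$ by continuity.

For the reverse inequality, put $\tilde v=e^rv(t,x,y-2r)$ and maximize $\tilde v-w-\Phi$. At a maximum with $t<T$, the same comparisons give first $w<\mathcal Mw$, then $w\ge\mathcal Ww$, and then $(t,x,y-2r)\notin S_1$. The same contradiction follows, and so $v\le w$. ∎
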